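# Obstructions to the stabilization of parabolic systems by controllers designed on modal truncations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for parabolic equations are commonly designed on the $N$ slowest modes, with $N$ taken large. This paper proves an obstruction to that procedure which does not depend on the design method. The plants are the convection-diffusion equation and the three-dimensional linearized Navier–Stokes equations in a periodic channel. They have a non-constant smooth velocity profile, one input, one output, and an eigenvalue in the open right half-plane. For almost every actuator and sensor (in the sense of prevalence), every $p$, and all large $N$, no linear time-invariant controller of order at most $N^p$ stabilizes both the truncation and the plant. For analytic profiles, $N^p$ can be replaced by $\exp(N^{1/20})$.

Quasi-finiteness, in the sense of Xia, Casadei, Ferrante and Scardovi, is also studied. Among generators with compact resolvents and finite unstable part, we characterize those which are quasi-finite for all compact input operators and all output operators. We also construct a stabilizable and detectable parabolic system on a compact three-manifold, with one input and one output, which is not quasi-finite.

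**Key words.** Infinite-dimensional systems, feedback stabilization, modal truncation, spillover, shear flows

**AMS subject classifications.** 93C20, 93D15, 93B11, 35P10

## 1. Introduction

### 1.1. Background

Modal truncation is a standard route to finite-dimensional controllers for parabolic equations. One keeps finitely many modes, stabilizes the resulting model, and shows that the discarded modes are harmless if enough have been kept. The argument goes back to [2, 3, 4], and it has been developed for boundary actuation and sensing in [5, 6, 7]. These works rely on a good modal basis or on a residual that becomes small.

Xia, Casadei, Ferrante and Scardovi [1] isolated the property that the argument needs. They call a system *quasi-finite* if finitely many modes can be split off so that the rest has arbitrarily small input-output gain. They prove that a stabilizable, detectable, quasi-finite system has a finite-dimensional stabilizing controller, and they deduce quasi-finiteness from a Schauder basis of invariant subspaces. They leave two questions open: how restrictive quasi-finiteness is, and how to characterize it.

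Finite-dimensional controllers can also be obtained without truncating an eigenfunction expansion; see [8], and [9] for a recent Galerkin design with unbounded inputs and outputs. Those results do not decide whether modal truncation itself is sound when the generator is not self-adjoint.

There is reason for doubt. The eigenfunctions of shear flows are badly conditioned [10], and computations in flow control find that modal models perform poorly [11, 12]. For elliptic operators in several variables, the general theory gives only Abel summability of the expansion [13]. Rapid growth of spectral projections is known for some ordinary differential operators [14, 15]. Such growth does not by itself rule out a design. Large modal contributions may cancel in a scalar transfer function, and a well-chosen controller may tolerate a large residual. To our knowledge, no obstruction covering all design methods has been proved.

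### 1.2. Contributions and outline of the paper

Our main result, Theorem 4.2, is such an obstruction for unstable single-input single-output channel flows. For almost every actuator and sensor, and for *every* sufficiently large $N$, a linear time-invariant controller of order polynomial in $N$ that stabilizes the $N$ slowest modes fails to stabilize the plant. In fact, the closed loop keeps an eigenvalue next to each open-loop eigenvalue with positive real part. This covers observer-based, pole placement, LQG and $H^\infty$ designs at once, and arbitrarily weak shear is enough.

Section 2 states the problem. Section 3 proves a necessary condition on the order of a controller that stabilizes both a plant and its truncation. Section 4 shows that shear flows violate it. Section 5 treats the two questions of [1]: Theorem 5.1 characterizes quasi-finiteness at the level of the generator, and Theorem 5.2 gives a parabolic system for which no selection of modes makes the residual small. Examples are in Section 6.

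Several ideas are borrowed. Zero-free analytic functions are the classical tool of simultaneous stabilization [16], and they are known to force large controller orders [17]. The effect of a first-order term on high Fourier modes in a periodic direction underlies Renardy's example [18]. Theorem 5.1 adapts the proof of the Banach–Dieudonné theorem. Theorem 5.2 combines the shifted oscillator of [15] with a variant of an inequality of Borwein, Erdélyi and Kós [19].

### 1.3. Notations

Spaces are complex, and inner products are linear in the first argument. The open right half-plane is $\mathbb C_{>0}$. We write $f\lesssim g$ if $f\le\kappa g$ for a constant $\kappa$, whose value may change between occurrences. An operator is *sectorial* if it generates an analytic semigroup.

## 2. Problem statement

As in [1], $S=\operatorname{Sys}(A,B,C)$ denotes the system
$$\dot x=Ax+Bu,\qquad y=Cx.$$
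Here $A$ generates a strongly continuous semigroup on a Banach space $X$, and $B:U\to X$ and $C:\operatorname{Dom}(A)\to Y$ are bounded. The transfer function is $H(s)=C(s-A)^{-1}B$. The system is *scalar* if $U=Y=\mathbb C$.

A *controller of order $m$* is a system
$$\dot w=Ew+Fy,\qquad u=Gw+Dy,\qquad w\in\mathbb C^m,$$
with constant coefficients. It *stabilizes* $S$ if the closed loop is exponentially stable. A number $s$ is a *closed-loop eigenvalue* if the closed loop has a nonzero solution of the form $e^{st}(x,w)$.

Let $\mathcal P$ be the set of bounded finite-rank projections commuting with the semigroup. Each $P\in\mathcal P$ splits $S$ into a *truncation* on $\operatorname{Im}P$ and a *residual* on $\operatorname{Ker}P$. Their transfer functions are written $H_P$ and $H^P$, so that $H=H_P+H^P$. The generator has *finite unstable part* if some residual is exponentially stable.

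Suppose that $A$ is sectorial with compact resolvents. For $\Lambda>0$, let $P_\Lambda$ be the spectral projection onto the eigenvalues with $\operatorname{Re}\lambda\ge-\Lambda$, and let $N=N(\Lambda)$ be its rank. The corresponding truncation $S_\Lambda$ consists of the *$N$ slowest modes*. We write $H=H_\Lambda+H^\Lambda$ for this splitting.

**Problem 2.1.** For large $\Lambda$, find a controller of order at most polynomial in $N$ which stabilizes both $S_\Lambda$ and $S$.

Any successful design on $S_\Lambda$ by the usual methods solves this problem with order at most $N$. The construction of [1] does so for all large $\Lambda$ if $S$ is scalar, stabilizable and detectable, and $P_\Lambda\to I$ strongly. The last condition holds when $A$ is normal.

### 2.1. Quasi-finite systems

For $\beta>0$, consider the numbers $\alpha\ge0$ such that
$$\sup_{t\ge0}\Big(e^{\beta t}\|y(t)\|-\alpha\max_{j=0,1}\sup_{s\le t}e^{\beta s}\|u^{(j)}(s)\|\Big)<\infty$$
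for every classical solution with $u\in C^1$. Their infimum, over all $\beta>0$, is the IO-$(1,0)$-gain of [1]. We call it the *gain*. A system is *quasi-finite* if it has exponentially stable residuals of arbitrarily small gain. Testing with time-harmonic solutions shows that an exponentially stable residual satisfies
$$\text{gain}\ \ge\ \sup_{\tau\in\mathbb R}\frac{\|H^P(i\tau)\|}{\max(1,|\tau|)}.\tag{2.1}$$

Three known results are used in Sections 5 and 6.

* **(F1)** A stabilizable, detectable, quasi-finite system is stabilized by an observer-based controller built on one of its truncations [1, Thm. 4.13 and its proof].
* **(F2)** If $A$ has finite unstable part and $\inf_{P\in\mathcal P}\|(I-P)B\|=0$, then $S$ is quasi-finite [1, Prop. 4.14].
* **(F3)** Let $A$ be given by a bounded, weakly coercive form whose domain embeds compactly in a Hilbert space $X$. If $S$ is scalar, exponentially stabilizable and exponentially detectable, and $C$ is bounded on $X$, then a finite-dimensional controller stabilizes $S$ [9, Thm. 4.1].

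## 3. A necessary condition

In this section $S$ is scalar, $A$ is sectorial with compact resolvents, and $s_0\in\mathbb C_{>0}$ is an eigenvalue of algebraic multiplicity $\ell$. Write
$$H(s)=\sum_{j\ge-\ell}\gamma_j(s-s_0)^j,\qquad \Gamma_m=(\gamma_{1+i+j})_{0\le i,j\le m}.$$

**Definition 3.1.** $S$ is *nondegenerate at $s_0$* if $|\det\Gamma_m|\ge e^{-m^3}$ for all large $m$.

This condition excludes extremely good rational approximations of $H$. The section proves the following bound.

**Theorem 3.2.** *Let $S$ be nondegenerate at $s_0$, and let $\delta>0$. There is a constant $\kappa$ with the following property. Suppose that a controller of order at most $m$, where $m\ge1$, stabilizes $S_\Lambda$, and that its closed loop with $S$ has no eigenvalue in $|s-s_0|<\delta$. Then*
$$|H^\Lambda(s_0)|\le\kappa\,(N+m^3).$$

The idea is to compare the logarithms of the two closed-loop characteristic functions. Their $\ell$-th Taylor coefficients at $s_0$ differ by an amount that does not depend on the controller.

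After decreasing $\delta$, we may assume that $\delta\le1/2$, and that the closure of $\mathbb D=\{|s-s_0|<\delta\}$ lies in $\mathbb C_{>0}$ and contains no other eigenvalue of $A$. After increasing $\kappa$, we may assume that $m$ is large.

**Lemma 3.3.** *Let $d,n$ be polynomials of degree at most $m$. Suppose that the largest of their Taylor coefficients $d_j,n_j$ at $s_0$ has modulus $1$. Then $\chi=(s-s_0)^\ell(d-nH)$ satisfies*
$$\sup_{\mathbb D}|\chi|\le\kappa,\qquad \max_{|s-s_0|\le\delta/2}|\chi|\ge e^{-\kappa m^3},$$
*with $\kappa$ independent of $m,d,n$.*

*Proof.* The first bound holds because $|d|,|n|\le2$ on $\mathbb D$. Let $\epsilon$ be the maximum in the second. The Taylor coefficients of $\chi$ satisfy $|\chi_i|\le(2/\delta)^i\epsilon$, and
$$\chi_{\ell+m+1+i}=-\sum_{j=0}^m\gamma_{1+i+j}\,n_{m-j},\qquad 0\le i\le m.$$
The entries of $\Gamma_m$ are at most $e^{\kappa m}$ in modulus. By Cramer's rule and nondegeneracy, those of $\Gamma_m^{-1}$ are at most $e^{\kappa m^3}$. Hence $|n_j|\le e^{\kappa m^3}\epsilon$. A bound of the same form follows for $d_i=\chi_{\ell+i}+\sum_j\gamma_{i-j}n_j$. One of these coefficients has modulus $1$. ∎

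*Proof of Theorem 3.2.* Write the transfer function of the controller as $n/d$, with $d=\det(s-E)$. Rescale $d$ and $n$ by a common constant so that Lemma 3.3 applies. Set
$$\chi=(s-s_0)^\ell(d-nH),\qquad \chi_\Lambda=(s-s_0)^\ell(d-nH_\Lambda).$$
We denote the $\ell$-th Taylor coefficient at $s_0$ by $[\,\cdot\,]_\ell$.

Let $A_\Lambda$ be the generator of $S_\Lambda$. Up to a constant factor, the closed loop with $S_\Lambda$ has characteristic polynomial $\det(s-A_\Lambda)(d-nH_\Lambda)$. This polynomial is Hurwitz, of degree at most $N+m$. The function $\chi_\Lambda$ is its quotient by the polynomial $\det(s-A_\Lambda)/(s-s_0)^\ell$. Neither polynomial vanishes in $\mathbb D$. Summing over their roots gives
$$|[\log\chi_\Lambda]_\ell|\le(2N+m)\delta^{-\ell}.\tag{3.1}$$

The function $H^\Lambda$ is holomorphic in $\mathbb D$, and
$$\chi_\Lambda-\chi=(s-s_0)^\ell\,nH^\Lambda.\tag{3.2}$$
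Thus $\chi(s_0)=-n(s_0)\gamma_{-\ell}$ equals $\chi_\Lambda(s_0)$, and it is nonzero. At any other point of $\mathbb D$, the number $d-nH$ is a nonzero multiple of
$$\det\begin{bmatrix}s-E&-FH(s)\\-G&1-DH(s)\end{bmatrix}.$$
A null vector $(w,u)\neq0$ would give the nonzero closed-loop solution $e^{st}((s-A)^{-1}Bu,w)$. Therefore $\chi$ has no zero in $\mathbb D$.

By Lemma 3.3, the harmonic function $\log\kappa-\log|\chi|$ is nonnegative in $\mathbb D$, and it is $O(m^3)$ at some point of $|s-s_0|\le\delta/2$. By Harnack's inequality it is $O(m^3)$ at $s_0$. Carathéodory's coefficient inequality then gives
$$|[\log\chi]_\ell|\lesssim m^3.\tag{3.3}$$
Finally, (3.2) implies
$$[\log\chi_\Lambda]_\ell-[\log\chi]_\ell=\frac{n(s_0)H^\Lambda(s_0)}{\chi(s_0)}=-\frac{H^\Lambda(s_0)}{\gamma_{-\ell}}.$$
The theorem follows from (3.1) and (3.3). ∎

## 4. Shear flows

Let $\mathbb T_1,\mathbb T_3$ be circles of arbitrary lengths, and let $\Omega=\mathbb T_1\times(0,\pi)$. Fix $\nu>0$ and a real profile $v\in C^\infty([0,\pi])$. A *channel operator* is one of the following two generators.

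The first is the convection-diffusion-reaction operator on $L^2(\Omega)$,
$$Ax=\nu\Delta x-v(\xi_2)\partial_1x+\mu x,\qquad\operatorname{Dom}(A)=H^2\cap H^1_0,\tag{4.1}$$
where $\mu\in\mathbb R$. The second is the Navier–Stokes operator on $\Omega\times\mathbb T_3$, linearized at the flow $v(\xi_2)\mathbf e_1$:
$$Ax=\Pi\big(\nu\Delta x-v\,\partial_1x-x_2v'\mathbf e_1\big),\qquad\operatorname{Dom}(A)=H^2\cap H_0^1\cap X.\tag{4.2}$$
In (4.2), $X$ consists of the divergence-free $L^2$ fields tangent to the walls, and $\Pi$ is the orthogonal projection onto $X$.

Both operators are sectorial. Their resolvents map into $H^2$, so they are Hilbert–Schmidt in these dimensions. The eigenvalues of a resolvent are therefore square summable. Since the spectrum lies in a sector, we get
$$N(\Lambda)\lesssim\Lambda^2\qquad(\Lambda\ge1).\tag{4.3}$$

**Definition 4.1.** A property holds for *almost every actuator and sensor* if there is a random pair $(f,h)$ of real smooth elements of $\operatorname{Dom}(A)$, ranging in a compact subset of $C^\infty\times C^\infty$, such that the following is true. For every $b\in X$ and every bounded $C_0:\operatorname{Dom}(A)\to\mathbb C$, the property holds almost surely for
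$$Bu=(b+f)u,\qquad Cx=C_0x+\langle x,h\rangle.$$

This is prevalence in the sense of [20].

**Theorem 4.2.** *Let $A$ be a channel operator with non-constant profile $v$ and at least one eigenvalue in $\mathbb C_{>0}$. For almost every actuator and sensor, the scalar system $S=\operatorname{Sys}(A,B,C)$ has the following property.*

*For all $p,\delta>0$ there is $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$, no controller of order at most $N^p$ stabilizes both $S_\Lambda$ and $S$. More precisely, if such a controller stabilizes $S_\Lambda$, then its closed loop with $S$ has an eigenvalue within distance $\delta$ of each eigenvalue of $A$ in $\mathbb C_{>0}$.*

*If $v$ is real-analytic on $[0,\pi]$, then $N^p$ can be replaced by $\exp(N^{1/20})$.*

The property is invariant under rescaling of $B$ and $C$. Hence every actuator and sensor acquire it after some perturbation which is arbitrarily small in $C^\infty$.

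The proof rests on waves that travel almost parallel to the walls. They cross the channel slowly, and the shear changes their amplitude by a large factor on the way. Every cut $\operatorname{Re}\lambda=-\Lambda$ passes through a family of such waves. We describe them in Subsection 4.1 and show in Subsection 4.2 that they make the residual very large. Subsection 4.3 rules out cancellations and applies Theorem 3.2.

### 4.1. High-frequency solutions

The operator (4.2) commutes with translations and with reflection in $\xi_3$. The fields $\varphi(\xi_1,\xi_2)\mathbf e_3$ are exactly those which are invariant under the translations and odd under the reflection. They form a reducing subspace, on which (4.2) acts as (4.1) with $\mu=0$. All functions constructed below lie in this subspace, so the two operators can be treated together.

Let $\bar v$ be the mean of $v$, and put
$$V=(v-\bar v)/\nu,\qquad\Phi(\xi)=\int_0^\xi V.$$
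Then $\Phi(0)=\Phi(\pi)=0$ and $\Phi\not\equiv0$. Fix disjoint closed intervals $J,J'\subset(0,\pi)$ of positive length, with $J$ to the left of $J'$, such that $\Phi$ has one sign on $J\cup J'$ and $|\Phi|\ge\phi_0>0$ there.

For each wavenumber $k$ of $\mathbb T_1$, the functions $e^{ik\xi_1}\varphi(\xi_2)$ form a reducing subspace. On it,
$$A=\mu-\nu k^2-ik\bar v-\nu L_k,\qquad L_k=-\partial^2+ikV,$$
with Dirichlet conditions. The numerical range of $L_k$ lies in $\operatorname{Re}z\ge1$.

Set $R=\sqrt{(\Lambda+\mu)/\nu}$. We use one of two scales:

* $M=q\log R$, with $q>0$ fixed and arbitrary;
* $M=R^{1/4}$, if $v$ is analytic.

Choose $k$ with the sign of $\Phi$ on $J$, and with the largest possible modulus not exceeding $R\sqrt{1-M^{-2}}$. Put $\rho=\sqrt{R^2-k^2}$. Then $\rho^2=R^2/M^2+O(R)$, so
$$\rho\sim R/M,\qquad |k|/\rho\sim M,\qquad M^2/\rho\to0\qquad(R\to\infty).$$
In this subspace, $P_\Lambda$ retains exactly the eigenvalues $z$ of $L_k$ with $\operatorname{Re}z\le\rho^2$.

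Below, $[1]$ denotes any factor that tends to $1$ as $R\to\infty$, uniformly in the other variables. We write
$$i\theta(\xi)=i\eta\xi+\frac{k\Phi(\xi)}{2\eta}.$$

**Lemma 4.3.** *For large $R$ and every complex $\eta$ with $|\eta|\ge\rho/2$, the equation $-\psi''+ikV\psi=\eta^2\psi$ has a solution on $[0,\pi]$ with $\psi=[1]e^{i\theta}$ and $\psi'=[1]\,i\eta e^{i\theta}$.*

*Proof.* We use the WKB iteration
$$r_0=0,\qquad r_{j+1}=\frac{ikV-r_j'-r_j^2}{2i\eta}.$$
Then $r_1=kV/(2\eta)=O(M)$, and
$$r_{j+1}-r_j=-\frac{(\partial+r_j+r_{j-1})(r_j-r_{j-1})}{2i\eta}.\tag{4.4}$$
The function $\tilde\psi=\exp(i\eta\xi+\int_0^\xi r_j)$ satisfies $\tilde\psi''=(ikV-\eta^2+\varepsilon)\tilde\psi$, where $\varepsilon=2i\eta(r_j-r_{j+1})$. We claim that $j$ can be chosen so that, uniformly in $\eta$,
$$\|r_j-r_1\|_\infty\to0,\qquad\|\varepsilon\|_\infty\, e^{2\pi\|r_j\|_\infty}\to0.\tag{4.5}$$

Suppose that $M=q\log R$. Induction in (4.4) gives $\|r_{j+1}-r_j\|_{C^l}\lesssim M(M/|\eta|)^j$ for fixed $j$ and $l$. This proves the first limit. It also bounds $e^{2\pi\|r_j\|_\infty}$, for large $R$, by a power of $R$ which does not depend on $j$. A sufficiently large fixed $j$ gives the second limit.

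Suppose that $v$ is analytic and $M=R^{1/4}$. Let $j_*=\lfloor R^{1/3}\rfloor$. Apply (4.4) on nested complex neighbourhoods of $[0,\pi]$ whose widths decrease by a small constant times $1/j_*$ at each step. By Cauchy's estimate, a derivative costs a factor $O(j_*)$. Since $M\le j_*$, induction gives
$$\|r_{j+1}-r_j\|_\infty\le\kappa M(\kappa j_*/|\eta|)^j,\qquad j\le j_*,$$
with $\kappa$ independent of $j$. At $j=j_*$ we obtain $\|r_j-r_1\|_\infty\lesssim R^{-1/6}$ and $\|\varepsilon\|_\infty\le e^{-j_*}$. As $\|r_j\|_\infty\lesssim R^{1/4}$, (4.5) follows.

Let $\xi_0\in\{0,\pi\}$ be an endpoint at which $|e^{i\eta\xi}|$ is smallest. The product $\psi=\tilde\psi w$ is an exact solution if
$$w(\xi)=1-\int_{\xi_0}^\xi\int_{\xi_0}^t\Big(\frac{\tilde\psi(t')}{\tilde\psi(t)}\Big)^2\varepsilon(t')w(t')\,dt'\,dt.$$
The squared ratio is at most $e^{2\pi\|r_j\|_\infty}$ in modulus. By (4.5), the integral equation has a solution with $w=1+o(1)$ and $w'=o(1)$. Since $r_j/\eta\to0$, both assertions follow. ∎

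Let $\alpha,\beta$ be the solutions with $\alpha(0)=0$, $\alpha'(0)=\eta$ and $\beta(\pi)=0$, $\beta'(\pi)=-\eta$. Lemma 4.3, applied to $\pm\eta$, gives
$$2i\alpha=[1]e^{i\theta}-[1]e^{-i\theta},\qquad 2i\beta=[1]e^{i\pi\eta-i\theta}-[1]e^{i\theta-i\pi\eta}.\tag{4.6}$$
In particular,
$$\alpha(\pi)=\sin\pi\eta+o(e^{\pi|\operatorname{Im}\eta|}).\tag{4.7}$$

**Lemma 4.4.** *Write the eigenvalues of $L_k$ as $\eta^2$, with $\operatorname{Re}\eta>0$. For large $R$ there is $a\in\mathbb Z+\frac12$, with $a=\rho+O(1)$, such that the retained eigenvalues are exactly those with $\operatorname{Re}\eta<a$.*

*Proof.* The eigenvalues correspond to the zeros of $\alpha(\pi)$, which is entire in $\eta$. By (4.7), the zeros in $\operatorname{Re}\eta\ge\rho/2$ lie within $o(1)$ of the integers. By Rouché's theorem there is exactly one, $\eta_j$, near each integer $j\ge\rho/2+1$. The numbers $\operatorname{Re}\eta_j^2=j^2+o(j)$ increase strictly with $j$. All other zeros in the right half-plane have $\operatorname{Re}\eta\le\rho/2+2$, hence $\operatorname{Re}\eta^2<\rho^2$, and they are retained. ∎

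### 4.2. Growth of the residual

Fix an eigenvalue $s_0\in\mathbb C_{>0}$, and define
$$W_\Lambda=(s_0-A|_{\operatorname{Ker}P_\Lambda})^{-1}(I-P_\Lambda),$$
so that $H^\Lambda(s_0)=CW_\Lambda B$. Fix nonzero smooth functions $\sigma,\tilde\sigma\ge0$ supported in $J$ and $J'$ respectively. Let $\mathcal W_R$ be the finite set of real and imaginary parts of the functions
$$e^{i(k'\xi_1+a'\xi_2)}\sigma(\xi_2),\qquad e^{i(k'\xi_1+a'\xi_2)}\tilde\sigma(\xi_2),$$
where $k'$ is a wavenumber, $a'\in\mathbb Z+\frac12$, and $|k'|,|a'|\le R$. Its elements have $C^l$ norm $O(R^l)$. Put
$$\omega(\Lambda)=\max_{f,h\in\mathcal W_R}|\langle W_\Lambda f,h\rangle|.$$

**Proposition 4.5.** *For every $p$, $\omega(\Lambda)/R^p\to\infty$ as $\Lambda\to\infty$. If $v$ is analytic, then $\omega(\Lambda)\ge\exp(cR^{1/4})$ for some $c>0$ and all large $\Lambda$.*

*Proof.* Set $\zeta=k^2+(s_0-\mu+ik\bar v)/\nu$. Let $Q$ be the spectral projection of $L_k$ onto the retained eigenvalues. On the $k$-th subspace, $\nu W_\Lambda=(\zeta+L_k)^{-1}(I-Q)$.

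Consider the parabola $z=\eta^2$, where $\eta=a+i\tau$ and $\tau$ increases through $\mathbb R$. By (4.7) it contains no eigenvalue. By Lemma 4.4 it encloses exactly the retained ones. It also encloses $-\zeta$, because $\sqrt\zeta=|k|+O(1)$. Since $\|(L_k-z)^{-1}\|\le1/|\operatorname{Re}z|$ for $\operatorname{Re}z<0$, the contour can be closed on the left. The residue theorem gives
$$(\zeta+L_k)^{-1}(I-Q)=\frac1{2\pi i}\int(\zeta+z)^{-1}(L_k-z)^{-1}\,dz.$$
For $\xi<\xi'$, the Green function of $L_k-\eta^2$ is $\alpha(\xi)\beta(\xi')/(\eta\,\alpha(\pi))$. Hence the kernel of $\nu W_\Lambda$ on $J\times J'$ is
$$K(\xi,\xi')=\frac1\pi\int_{\mathbb R}\frac{\alpha(\xi)\beta(\xi')}{(\zeta+\eta^2)\,\alpha(\pi)}\,d\tau.\tag{4.8}$$
We compare it with
$$\Theta(\xi,\xi')=\exp\Big(ia(\xi+\xi'-\pi)+\frac{k}{2a}\big(\Phi(\xi)+\Phi(\xi')\big)\Big).$$

We first bound the integrand. We have $k\Phi>0$ on $J\cup J'$ and $0<\operatorname{Re}(1/\eta)\le1/a$. So (4.6) and (4.7) give
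$$|\alpha(\xi)\beta(\xi')|\lesssim|\Theta|\,e^{|\tau|(\xi+\pi-\xi')},\qquad\alpha(\pi)=[1]\sin(\pi a)\cosh\pi\tau.$$
If $|\tau|\le|k|/2$, then $\operatorname{Re}(\zeta+\eta^2)\ge k^2/2$. Otherwise $|\operatorname{Im}(\zeta+\eta^2)|\ge a|k|-O(|k|)\ge|k|$. In both cases $|\zeta/(\zeta+\eta^2)|\lesssim1+|\tau|$. After multiplication by $\zeta/\Theta$, the integrand of (4.8) is therefore bounded by a constant times
$$(1+|\tau|)\,e^{-|\tau|\operatorname{dist}(J,J')}.$$

Now let $\tau$ range in a bounded set. Then $\zeta/(\zeta+\eta^2)\to1$ and $k/\eta-k/a=O(M/\rho)\to0$. In each formula of (4.6), the term containing $e^{i\theta}$ dominates, because $k\Phi/a\to\infty$. Thus
$$\alpha(\xi)\beta(\xi')=\tfrac14\,(1+o(1))\,\Theta\,e^{-\tau(\xi+\xi'-\pi)}.$$
Combining this with the integrable bound, we obtain, uniformly on $J\times J'$,
$$\sin(\pi a)\,\frac{\zeta K}{\Theta}\ \longrightarrow\ \frac1{4\pi}\int_{\mathbb R}\frac{\cosh\tau(\xi+\xi'-\pi)}{\cosh\pi\tau}\,d\tau\ \ge\ \frac1{4\pi}.$$

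Take $f=e^{ik\xi_1-ia\xi_2}\tilde\sigma$ and $h=e^{ik\xi_1+ia\xi_2}\sigma$. Their phases cancel the oscillation of $\Theta$, so
$$|\langle W_\Lambda f,h\rangle|\gtrsim R^{-2}e^{\phi_0|k|/a}\ge R^{-2}e^{\phi_0M/2}.$$
One of the four pairings of their real and imaginary parts is at least a quarter as large. Both assertions follow, since $q$ is arbitrary and $\omega$ does not depend on it. ∎

### 4.3. Almost every actuator and sensor

Cancellations are controlled by an elementary estimate.

**Lemma 4.6.** *Let $t_1,\dots,t_l$ be independent and uniform on $[-1,1]$. Let $Q$ be a complex polynomial which is affine in each $t_j$, and let $c$ be its coefficient of $t_1\cdots t_l$. Then $\mathbb P(|Q|<\epsilon^l|c|)\le l\epsilon$ for all $\epsilon>0$.*

*Proof.* Write $Q=t_lQ_1+Q_0$. Given the other variables, the event $|Q|<\epsilon|Q_1|$ has probability at most $\epsilon$. Apply induction to $Q_1$. ∎

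*Proof of Theorem 4.2.* Let $\Lambda_1<\Lambda_2<\cdots$ be the sufficiently large values of $-\operatorname{Re}\lambda$, for $\lambda\in\operatorname{Spec}(A)$. For large $\Lambda$, the projection $P_\Lambda$ equals some $P_{\Lambda_i}$, so only these cuts need to be considered. By (4.3), the corresponding parameters satisfy
$$i\le N_i\lesssim R_i^4.\tag{4.9}$$

For each of the finitely many eigenvalues $s_0\in\mathbb C_{>0}$, put $\omega_{s_0,i}=\omega(\Lambda_i)$, and choose $f_{s_0,i},h_{s_0,i}\in\mathcal W_{R_i}$ attaining this maximum. Let $e_j$ be $\sin j\xi_2$, normalized in $X$. It is an eigenvector of both $A$ and $A^*$, with eigenvalue $\lambda_j=\mu-\nu j^2$. Define
$$f=\sum_{j\ge1}e^{-j}t_je_j+\sum_{s_0,i}\omega_{s_0,i}^{-1/4}t_{s_0,i}f_{s_0,i},\qquad h=\sum_{j\ge1}e^{-j}t'_je_j+\sum_{s_0,i}\omega_{s_0,i}^{-1/4}t'_{s_0,i}h_{s_0,i},$$
where all variables $t,t'$ are independent and uniform on $[-1,1]$. By Proposition 4.5 and (4.9), the series converge in every $C^l$, uniformly in these variables. So $(f,h)$ is a random pair of the kind required in Definition 4.1. Fix $b$, $C_0$ and $s_0$.

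*The residual is large.* The number $H^{\Lambda_i}(s_0)$ is affine in each of $t_{s_0,i}$ and $t'_{s_0,i}$. The coefficient of their product has modulus $\omega_{s_0,i}^{1/2}$. Condition on all other variables and apply Lemma 4.6 with $\epsilon=i^{-2}$. By the Borel–Cantelli lemma, almost surely
$$|H^{\Lambda_i}(s_0)|\ge i^{-4}\,\omega_{s_0,i}^{1/2}\qquad\text{for all large }i.\tag{4.10}$$

*The system is nondegenerate.* For large $m$, condition on all variables except $t_j,t_j'$ with $m<j\le2m+1$. Then
$$H(s)=\tilde H(s)+\sum_{j=m+1}^{2m+1}\frac{c_j}{s-\lambda_j}.$$
Here $\tilde H$ is fixed, and $c_j$ depends only on $t_j$ and $t_j'$. It is affine in each of them, and the coefficient of $t_jt_j'$ is $e^{-2j}$.

Put $z_j=(\lambda_j-s_0)^{-1}$ and $\mathbf z_j=(1,z_j,\dots,z_j^m)^\top$. The $j$-th term contributes the rank-one matrix $-c_jz_j^2\,\mathbf z_j\mathbf z_j^\top$ to $\Gamma_m$. Hence $\det\Gamma_m$ is affine in each of the $2m+2$ variables. By the Vandermonde formula, the coefficient of their product has modulus
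$$\prod_je^{-2j}|z_j|^2\ \prod_{j<j'}|z_j-z_{j'}|^2\ \ge\ e^{-\kappa m^2\log m}.$$
The inequality uses $|z_j|\gtrsim m^{-2}$ and $|z_j-z_{j'}|\gtrsim m^{-3}$. Apply Lemma 4.6 with $\epsilon=m^{-3}$. The exceptional probabilities are summable, so $S$ is almost surely nondegenerate at $s_0$.

*Conclusion.* By (4.9), (4.10) and Proposition 4.5, $|H^{\Lambda_i}(s_0)|$ almost surely grows faster than every power of $N_i$. If $v$ is analytic, it is at least $\exp(c'N_i^{1/16})$ for some $c'>0$ and all large $i$. The inequality of Theorem 3.2 therefore fails for large $i$ whenever $m\le N_i^p$, respectively $m\le\exp(N_i^{1/20})$. So every controller of such an order that stabilizes $S_{\Lambda_i}$ leaves a closed-loop eigenvalue within $\delta$ of $s_0$. There are only finitely many $s_0$, which completes the proof. ∎

## 5. Quasi-finiteness

Theorem 4.2 concerns the slowest modes, whereas quasi-finiteness allows any finite selection. We now examine how much this freedom can achieve.

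### 5.1. A characterization in terms of the generator

Let $\widehat{\mathcal P}$ be the smallest set of bounded operators that contains $\mathcal P$ and is closed under strong limits of sequences. The Schauder basis hypothesis of [1] places $I$ in $\widehat{\mathcal P}$ after a single limit. Allowing iterated limits gives a condition that is also necessary.

**Theorem 5.1.** *Let $A$ be a generator on a Banach space, with compact resolvents and finite unstable part. The following statements are equivalent:*

*(a) $\operatorname{Sys}(A,B,C)$ is quasi-finite for all Banach spaces $U,Y$, all compact $B:U\to X$, and all bounded $C:\operatorname{Dom}(A)\to Y$.*

*(b) $I\in\widehat{\mathcal P}$.*

*Proof.* "(b) ⇒ (a)" Fix a compact $B$. The set of operators $T$ with $\inf_{P\in\mathcal P}\|(T-P)B\|=0$ contains $\mathcal P$. It is closed under strong limits of sequences, since $T_n\to T$ strongly implies $\|(T_n-T)B\|\to0$. It therefore contains $I$, and (F2) applies.

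"(a) ⇒ (b)" Let $x_j\to0$ in $X$. The operator $B:\ell^1\to X$ which sends the unit vectors to the $x_j$ is compact. Take $C=A$. Then $H^P(0)=-(I-P)B$ for every exponentially stable residual. By (a) and (2.1),
$$\text{there is }P\in\mathcal P\text{ with }\ \sup_j\|(I-P)x_j\|\le1.\tag{5.1}$$
Applying this to the sequences $(nx,0,0,\dots)$ shows that the generalized eigenvectors of $A$ span a dense subspace.

Each element of $\widehat{\mathcal P}$ commutes with the semigroup, so it preserves the generalized eigenspaces. These are finite-dimensional and countably many. By a diagonal argument, every sequence in
$$\mathcal K_n=\{T\in\widehat{\mathcal P}:\|I-T\|\le n\}$$
has a subsequence converging strongly to an element of $\mathcal K_n$. Since $X$ is separable, the strong topology on $\mathcal K_n$ is metrizable. Thus $\mathcal K_n$ is compact.

Suppose that $I\notin\widehat{\mathcal P}$. Say that a set of vectors *detects* $T$ if it contains some $x$ with $\|(I-T)x\|>1$. This is a strongly open condition on $T$. By compactness, a finite set $\mathcal F_0$ detects all of $\mathcal K_1$.

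Assume that $\mathcal F_0\cup\dots\cup\mathcal F_{n-1}$ detects all of $\mathcal K_n$. The undetected elements of $\mathcal K_{n+1}$ form a compact set, and each of them has $\|I-T\|>n$. They are therefore detected by a finite set $\mathcal F_n$ of vectors of norm at most $1/n$.

The union of all $\mathcal F_n$ can be listed as a null sequence. It detects every element of $\mathcal P$, which contradicts (5.1). ∎

### 5.2. A parabolic system which is not quasi-finite

The necessity proof above uses infinite-dimensional input and output spaces. With one input and one output, a suitable selection of modes might produce cancellations. The next result shows that it need not.

Let $\mathcal M$ be the compact Heisenberg manifold. It is the quotient of $\mathbb R^3$ by the group generated by $\xi\mapsto(\xi_1+1,\xi_2,\xi_3+\xi_2)$ and the translations by $2\pi$ in $\xi_2$ and $\xi_3$. We normalize its Lebesgue measure to have mass one. The vector fields
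$$Z_1=\partial_1,\qquad Z_2=\partial_2+\xi_1\partial_3,\qquad Z_3=\partial_3$$
descend to $\mathcal M$. Consider the real elliptic operator
$$A=Z_1^2+Z_2^2+Z_3^2+2aZ_1+Z_3+\tfrac12,\qquad\operatorname{Dom}(A)=H^2(\mathcal M).$$

**Theorem 5.2.** *For every sufficiently large $a$, there are real $b,c\in C^\infty(\mathcal M)$ such that the system $\dot x=Ax+bu$, $y=\langle x,c\rangle$ has exactly one unstable mode, is stabilizable and detectable, and admits a finite-dimensional stabilizing controller, but is not quasi-finite.*

All selections of modes are treated at once by the following variant of an inequality in [19].

**Lemma 5.3.** *Let $F(w)=\sum_{j\ge0}(c_je^{iw}+c_j'e^{-iw})e^{-2jw}$, where $|c_j|,|c_j'|\le1$ and $\max(|c_0|,|c_0'|)=1$. Then*
$$\max_{[\delta/2,\delta]}|F|\ge e^{-\kappa/\delta}\qquad(0<\delta\le1),$$
*with an absolute constant $\kappa$.*

*Proof.* The term $j=0$ has mean square at least $1$ over any interval of length $\pi$. The other terms sum to less than $1/2$ in modulus for $w\ge2$. So $|F(w_0)|\ge1/2$ at some $w_0\in[2,6]$.

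On the disc $\mathcal B=\{|w-4|<4\}$ we have $|F|\lesssim1/\operatorname{Re}w$ and $|w|^2\le8\operatorname{Re}w$. Hence $w^2F$ is bounded there by an absolute constant. By the two-constants theorem, it suffices to show that the harmonic measure of $[\delta/2,\delta]$ in $\mathcal B\setminus[\delta/2,\delta]$, seen from $w_0$, is $\gtrsim\delta$.

The disc $|w-3\delta/4|<3\delta/4$ lies in $\mathcal B$. By monotonicity and scaling, the harmonic measure is at least a positive absolute constant on the circle $|w-3\delta/4|=\delta/2$. The Green function of $\mathcal B$ with pole $3\delta/4$ is at most $\log4$ on this circle, by comparison with the right half-plane. At $w_0$ it is $\gtrsim\delta$. The maximum principle outside the circle gives the claim. ∎

*Proof of Theorem 5.2.* Assume $a\ge4$.

*The spectrum.* Decompose $L^2(\mathcal M)$ according to $Z_3x=imx$, $m\in\mathbb Z$. For $m=0$, the eigenvalues of $A$ are $\frac12-4\pi^2j^2-l^2+4\pi iaj$, with $j,l\in\mathbb Z$. For $m\ne0$, the isometries
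$$\varphi\mapsto e^{im\xi_3}\sum_{l\in\mathbb Z}\varphi(\xi_1+l+j/m)\,e^{i(j+lm)\xi_2},\qquad0\le j<|m|,$$
identify the subspace with $|m|$ copies of $L^2(\mathbb R)$. On each copy, $A$ becomes
$$\partial_q^2+2a\partial_q-m^2q^2-m^2+im+\tfrac12.$$
Its spectrum consists of the simple eigenvalues $\frac12-|m|(2n+1)-a^2-m^2+im$, $n\ge0$. This is [15, Lemma 2.5], after scaling and Fourier transformation.

It follows that $\frac12$ is the only unstable eigenvalue, and that it is simple with eigenfunction $1$. Comparing imaginary parts shows that
$$\lambda_n=-2n-a^2-\tfrac32+i$$
and $\bar\lambda_n$ are algebraically simple eigenvalues of $A$. Let $\iota$ be the isometry above for $m=1$. In this copy, the spectral projection at $\lambda_n$ is $\varphi\mapsto\langle\varphi,e^{aq}h_n\rangle e^{-aq}h_n$, where the $h_n$ are the normalized Hermite functions.

*The actuator and the sensor.* Define the Schwartz function
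$$\varphi(q)=\int_0^\infty e^{-at-(q+a-2t)^2/2}\,dt,$$
and set $b=1+2\operatorname{Re}\iota\varphi$ and $c=1+2\operatorname{Re}\iota[\varphi(-\,\cdot)]$. The unstable part of the system is $\dot x=x/2+u$, $y=x$. The system is thus exponentially stabilizable and detectable, and (F3) provides a finite-dimensional stabilizing controller.

The generating function $e^{-q^2/2+2tq-t^2}=\pi^{1/4}\sum_n(\sqrt2\,t)^nh_n(q)/\sqrt{n!}$ gives
$$r_n:=\langle\varphi,e^{aq}h_n\rangle^2=\sqrt\pi\,e^{-a^2}\,\frac{2^nI_n^2}{n!},\qquad I_n=\int_0^\infty t^ne^{at-t^2}dt.$$
By the parity of $h_n$, the residue of $H$ at each of $\lambda_n$ and $\bar\lambda_n$ is $(-1)^nr_n$.

The ratios $p_n=I_{n+1}/I_n$ increase, by the Cauchy–Schwarz inequality. Integration by parts gives $2p_0\ge a$, and $2p_n=a+n/p_{n-1}$ for $n\ge1$. Hence $2p_n^2\ge n+ap_n$. It follows that $p_n\ge\max(a/2,\sqrt{n/2})$ and
$$\frac{r_{n+1}}{r_n}=\frac{2p_n^2}{n+1}\ge1+\frac{ap_n-1}{n+1}.$$
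This ratio exceeds $1$ for every $n$, and it exceeds $\exp(0.6\,a/\sqrt n)$ for large $n$. Consequently, for all large $K$,
$$r_K\ge e^{a\sqrt K},\qquad r_{K-j}\le r_K\,e^{-2j/\sqrt K}\quad(0\le j\le K).\tag{5.2}$$

*An arbitrary selection of modes.* Let $P\in\mathcal P$ have an exponentially stable residual. The range of $P$ lies in a finite sum of generalized eigenspaces, and $P$ acts as $0$ or $1$ on the eigenspace of each simple eigenvalue. The spectral projections of $b$ vanish except at $\frac12$, $\lambda_n$ and $\bar\lambda_n$. Therefore
$$H^P=H-\frac1{s-1/2}-\hat g,\qquad g(t)=\sum_n(-1)^nr_n\big(\epsilon_ne^{\lambda_nt}+\epsilon_n'e^{\bar\lambda_nt}\big),\tag{5.3}$$
where $\hat g$ is the Laplace transform, and only finitely many of the numbers $\epsilon_n,\epsilon_n'\in\{0,1\}$ are nonzero.

Let $K$ be the largest index that occurs. Assume that $K$ is large, depending on $a$, and put $\delta=K^{-1/2}$. By (5.2),
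$$g(\delta-w)=r_K\,e^{-(2K+a^2+3/2)(\delta-w)}F(w),$$
with $F$ as in Lemma 5.3. Hence $\max_{t\ge0}|g|\ge r_Ke^{-\kappa_1\sqrt K}$, where $\kappa_1>0$ does not depend on $a$. Since $|g'|\lesssim K^2r_K$ for $t\ge0$, we get
$$\|g\|_{L^2(0,\infty)}^2\ge r_K^2\,e^{-4\kappa_1\sqrt K}.$$
Let $\vartheta=\sup_\tau|\hat g(i\tau)|/\max(1,|\tau|)$. For $|\tau|\ge2$ we also have $|\hat g(i\tau)|\lesssim Kr_K/|\tau|$. Splitting Plancherel's integral at $|\tau|=\tau_0=e^{5\kappa_1\sqrt K}$ gives
$$r_K^2\,e^{-4\kappa_1\sqrt K}\lesssim\vartheta^2\tau_0^3+K^2r_K^2/\tau_0.$$
The last term is negligible. By (5.2), $\vartheta\ge e^{(a-10\kappa_1)\sqrt K}$ for large $K$.

Take $a>10\kappa_1$. The first two terms of $H^P$ in (5.3) are bounded on the imaginary axis. By (2.1), the gain of the residual tends to infinity with $K$, uniformly in the selection.

The selections with bounded $K$, together with the empty selection, give only finitely many functions $H^P$. None of them vanishes identically, since each has infinitely many poles. By (2.1) again, the gains of all exponentially stable residuals have a positive lower bound. ∎

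## 6. Examples

### 6.1. Convection-diffusion equation

**Example 6.1 (One unstable mode).** In (4.1), take $\nu=1$, $1<\mu<2$ and $\mathbb T_1=\mathbb R/2\pi\mathbb Z$. The eigenvalues in the $k$-th subspace have real part at most $\mu-k^2-1$. So the only unstable eigenvalue is $\mu-1$, with eigenfunction $e_1$. The system is stabilizable and detectable exactly when $\langle B1,e_1\rangle\,Ce_1\ne0$. This holds almost surely for the random perturbation of Subsection 4.3.

If $v$ is constant, then $A$ is normal, and Problem 2.1 is solvable for all large $\Lambda$. If $v$ is not constant, however small its variation, Theorem 4.2 shows that the problem is almost surely unsolvable.

A different selection of modes repairs the design. Let $Q_{k,n}$ be the spectral projection of $L_k$ onto $\operatorname{Re}z<(n+\frac12)^2$. Suppose that $|k|\,\|V\|_\infty\le n/2$. On the line $z=(n+\frac12)^2+it$, a Neumann series gives
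$$\|(L_k-z)^{-1}-(L_0-z)^{-1}\|\le\frac{2|k|\,\|V\|_\infty}{n^2+t^2}.$$
Integration along this line yields $\|Q_{k,n}-Q_{0,n}\|\le|k|\,\|V\|_\infty/n$. For non-constant $v$, the direct sum of the $Q_{k,n}$ over these $k$ belongs to $\mathcal P$. It has norm at most $3/2$, and it converges strongly to $I$ as $n\to\infty$.

By Theorem 5.1 the system is quasi-finite, and (F1) gives a stabilizing modal controller. Thus a rectangle of streamwise and wall-normal wavenumbers works, while the slowest modes do not. The freedom to choose the decomposition in [1] is essential here.

### 6.2. Linearized Navier–Stokes equations

**Example 6.2 (Plane Poiseuille flow).** In (4.2), take $v(\xi_2)=\xi_2(\pi-\xi_2)$. For small $\nu$ and a suitable streamwise period, $A$ has an eigenvalue in $\mathbb C_{>0}$ [21]. Whenever the scalar system is stabilizable and detectable and the sensor is bounded, (F3) provides a finite-dimensional stabilizing controller.

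The profile is analytic. By Theorem 4.2, for almost every actuator and sensor and all large $N$, a controller that stabilizes both the linearized flow and its $N$ slowest modes must have more than $\exp(N^{1/20})$ states.

## 7. Conclusion

For unstable channel flows with shear, one input and one output, keeping more of the slowest modes almost always defeats every linear time-invariant design of polynomial order. For the convection-diffusion equation in a channel, another selection of modes restores the method of [1]. For the parabolic system of Theorem 5.2 no selection makes the residual arbitrarily small, so quasi-finiteness is not necessary for finite-dimensional stabilization, even among parabolic systems with one input and one output.

Theorem 4.2 is asymptotic in $N$, and it does not exclude a successful design at some small $N$. It also leaves open several inputs or outputs, time-varying controllers, and the two-dimensional Navier–Stokes equations. Theorem 5.1 characterizes generators, and a comparable test for a single given actuator and sensor remains to be found.

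## References

[1] T. Xia, G. Casadei, F. Ferrante, and L. Scardovi, "Exponential stabilization of infinite-dimensional systems by finite-dimensional controllers," arXiv:2309.01934, 2023.

[2] R. Curtain, "Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[3] Y. Sakawa, "Feedback stabilization of linear diffusion systems," *SIAM J. Control Optim.*, vol. 21, 1983.

[4] M. Balas, "Finite-dimensional controllers for linear distributed parameter systems: Exponential stability using residual mode filters," *J. Math. Anal. Appl.*, vol. 133, 1988.

[5] R. Katz and E. Fridman, "Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs," *Automatica*, vol. 122, 2020.

[6] H. Lhachemi and C. Prieur, "Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement," *Automatica*, vol. 135, 2022.

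[7] L. Grüne and T. Meurer, "Finite-dimensional output stabilization for a class of linear distributed parameter systems – a small-gain approach," arXiv:2104.06102, 2021.

[8] J. M. Schumacher, "A direct approach to compensator design for distributed parameter systems," *SIAM J. Control Optim.*, vol. 21, 1983.

[9] V. Natarajan and L. Paunonen, "Reduced-order control of parabolic systems with unbounded input and output operators," arXiv:2612.43405.

[10] S. C. Reddy, P. J. Schmid, and D. S. Henningson, "Pseudospectra of the Orr–Sommerfeld operator," *SIAM J. Appl. Math.*, vol. 53, 1993.

[11] A. Barbagallo, D. Sipp, and P. J. Schmid, "Closed-loop control of an open cavity flow using reduced-order models," *J. Fluid Mech.*, vol. 641, 2009.

[12] A. Kalur and M. S. Hemati, "Control-oriented model reduction for minimizing transient energy growth in shear flows," arXiv:1907.01664, 2019.

[13] M. S. Agranovich, "On series with respect to root vectors of operators associated with forms having symmetric principal part," *Funct. Anal. Appl.*, vol. 28, 1994.

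[14] E. B. Davies, "Wild spectral behaviour of anharmonic oscillators," *Bull. London Math. Soc.*, vol. 32, 2000.

[15] B. Mityagin, P. Siegl, and J. Viola, "Differential operators admitting various rates of spectral projection growth," *J. Funct. Anal.*, vol. 272, 2017; arXiv:1309.3751.

[16] M. Vidyasagar and N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[17] M. C. Smith and K. P. Sondergeld, "On the order of stable compensators," *Automatica*, vol. 22, 1986.

[18] M. Renardy, "On the linear stability of hyperbolic PDEs and viscoelastic flows," *Z. Angew. Math. Phys.*, vol. 45, 1994.

[19] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, 1999.

[20] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

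[21] E. Grenier, Y. Guo, and T. T. Nguyen, "Spectral instability of general symmetric shear flows in a two-dimensional channel," *Adv. Math.*, vol. 292, 2016.
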